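\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
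\newcommand{\ii}{\mathrm i}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\allowdisplaybreaks

\title{The Price of Gradient Differences:\\ the Exact Regret of AdaGrad-Diff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
AdaGrad-Diff builds its stepsizes from successive gradient differences, and
thereby repairs a failure of AdaGrad in composite convex minimization. AdaGrad,
however, was designed as an online algorithm, and we ask what the correction
does to its regret. We prove that the worst-case regret of AdaGrad-Diff is of
order $n^{3/4}$ instead of $n^{1/2}$. On a ball of radius $\rho$ in dimension at
least two, with gradients bounded by $G$ and a scalar stepsize with parameter
$\eta$, it is asymptotic to $\frac16\sqrt[4]{136}\,G\sqrt{\eta\rho}\,n^{3/4}$.
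Tuning $\eta$ to the horizon lowers the order only to $n^{2/3}$. The loss also
occurs on fixed deterministic problems: the exponent $1/4$ is sharp for the
duality gap in a two-dimensional bilinear game, and for the gradient norm in
smooth nonconvex minimization with bounded iterates. We then determine how much
memory removes the loss. If the previous gradient is replaced by a moving average
of effective length $\mu_k$, the regret bound of AdaGrad deteriorates by a factor
of exact order $(\sum_{k<n}\mu_k^{-2})^{1/4}$. When the series converges, the
method has both the regret bound of AdaGrad and the convex rates of AdaGrad-Diff
on bounded domains.
\end{abstract}

\section{Introduction}

Adaptive gradient methods set their stepsizes from the gradients observed so
far. In the simplest case, one is given a bounded closed convex set $C$, with
projection $P_C$, and iterates
\begin{equation}\label{eq:scalar}
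x^{k+1}=P_C\Big(x^k-\frac{\eta}{w^k}\,g^k\Big),\qquad
w^k=\varepsilon+v^k,\qquad v^k=\Big(\sum_{j=0}^k\norm{h^j}^2\Big)^{1/2},
\end{equation}
where $\eta,\varepsilon>0$ and $g^k$ is the gradient received at $x^k$. AdaGrad
\citep{duchi,streeter} corresponds to $h^k=g^k$. Its basic guarantee is that
\begin{equation}\label{eq:adagrad}
(\forall\,u\in C)\qquad
R_n(u):=\sum_{k<n}\pair{g^k}{x^k-u}
=\OO\bigg(\varepsilon+\Big(\sum_{k<n}\norm{g^k}^2\Big)^{1/2}\bigg).
\end{equation}
This \emph{regret bound} holds for every sequence $(g^k)_{k\in\N}$. It therefore
covers losses that change over time, dependent data, and games.

\citet{bsp,bspnote} showed that AdaGrad can be too conservative for minimizing a
composite function $f+\varphi$. The gradient of $f$ may have a nonzero limit, and
then the stepsizes decay as $n^{-1/2}$ however smooth $f$ is. Their remedy,
AdaGrad-Diff, uses $h^k=g^k-g^{k-1}$ block by block. With bounded iterates, it
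attains the rate $\OO(n^{-(1+\nu)/2}+\sigma n^{-1/2})$ for $\nu$-H\"older-smooth
$f$ and noise level $\sigma$. The proof requires $g^k$ and $g^{k+1}$ to be
unbiased gradients of \emph{the same convex function}, so it gives no
information on \eqref{eq:adagrad}. Neither does the usual online analysis, since
its error term $\sum_{k<n}\norm{g^k}^2/w^k$ may now grow linearly. This raises
the question that we study. Is AdaGrad-Diff still a no-regret algorithm, and how
much of \eqref{eq:adagrad} does the correction give up?

\paragraph{From Oscillation to Rotation.}
An informal computation suggests the answer. Gradient differences are large when
the iterates oscillate, but small when they turn slowly. Suppose that gradients
of unit norm drive the iterates around the unit circle, with steps of length
$1/w$. At each step the gradient turns by an angle of about $1/w$, so $w^2$
increases by about $1/w^2$. Hence $w$ grows as $n^{1/4}$. Each round costs about
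$1/(2w)$ in comparison with the center, and the total is of order $n^{3/4}$. We
shall see that no sequence of gradients is worse in order of magnitude.

The computation also suggests comparing $g^k$ with an average over a longer past.
We call $(\mu_k)_{k\in\N}$ a \emph{memory sequence} if $\mu_0=1$ and
$\mu_k\le\mu_{k+1}\le\mu_k+1$ for every $k$, and we set
\begin{equation}\label{eq:memory}
m^0=0,\qquad h^k=g^k-m^k,\qquad m^{k+1}=m^k+\frac{h^k}{\mu_k},
\qquad \Lambda_n=\sum_{k<n}\frac1{\mu_k^2}.
\end{equation}
AdaGrad-Diff is the case $\mu_k\equiv1$, for which $\Lambda_n=n$. The choice
$\mu_k=k+1$ gives the running mean, and $\mu_k=(1-\beta^{k+1})/(1-\beta)$ gives
the bias-corrected exponential average with parameter
$\beta\in\left]0,1\right[$. We analyze the whole family at once.

\subsection{Related Work}

The closest works are \citet{bsp} and \citet{rodomanov}, who analyzed the scalar
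gradient-difference rule within the UniSgd framework. Both treat the
minimization of one convex objective with a deterministic or stochastic oracle.
The former lists nonconvex objectives among the directions left open. We know of
no earlier upper or lower bound on the adversarial regret of these methods. A
different correction, which accumulates gradient mappings, is studied by
\citet{ene} and \citet{wang}.

Stepsizes of the same form are classical for \emph{optimistic} online methods,
which also use the previous gradient as a prediction in the update
\citep{chiang,rakhlin,joulani}. Their regret is of order
$(\sum_{k<n}\norm{g^k-g^{k-1}}^2)^{1/2}$. Plain gradient descent with a fixed
stepsize is known not to satisfy such a bound \citep{chiang,yang}. Our results
show that combining the stepsize of the optimistic method with the plain update
loses even the worst-case order $\sqrt n$. Regret bounds in terms of deviations
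from the mean gradient go back to \citet{hazan}, and centering the accumulator
at an exponential average is the idea behind AdaBelief \citep{zhuang}.

For smooth nonconvex functions that are bounded below, scalar AdaGrad with exact
gradients finds a point with gradient norm $\OO(n^{-1/2})$ for every choice of
its parameters \citep{ward}. \citet{wang} obtain the same rate for composite
problems with their rule, and point out that the existing theory of gradient
differences is confined to convex problems. Finally, the cycling of gradient
descent-ascent in bilinear games is well known; see, e.g., \citet{bailey}.

\subsection{Contributions}

\begin{itemize}[leftmargin=3ex]
\item We prove that AdaGrad-Diff has regret $\OO(n^{3/4})$ for bounded
gradients, with any block structure and any regularizer with bounded domain. One
sequence of linear losses in the plane attains this order at all horizons.

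\item For scalar stepsizes on a ball, we find the exact leading constant of the
worst-case regret. We also find its order uniformly in $\eta$, which shows that
the best tuning gives $n^{2/3}$.

\item For every memory sequence, we show that \eqref{eq:adagrad} deteriorates by
a factor of exact order $\Lambda_n^{1/4}$. Thus \eqref{eq:adagrad} is preserved
if and only if $\sum_k\mu_k^{-2}<+\infty$. Every such sequence still corrects
AdaGrad in composite convex minimization on bounded domains.

\item We show that the loss needs no adversary. On a fixed bilinear game, from
every initial point other than the solution, the duality gap is asymptotic to
$\frac23\sqrt\eta\,(2n)^{-1/4}$. In smooth nonconvex minimization with bounded
iterates, the smallest gradient norm is $\OO(n^{-1/4})$, and the exponent cannot
be improved.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:lower} constructs the rotating gradients and derives the lower
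bound. Section~\ref{sec:main} gives the general algorithm and the main
statements, and Section~\ref{sec:analysis} contains the analysis. Two auxiliary
proofs are placed in the Appendix.

\subsection{Notation}

Hilbert spaces are real, $\N=\{0,1,\dots\}$, and $\sum_{k<n}$ stands for
$\sum_{k=0}^{n-1}$. The class of proper convex lower semicontinuous functions on
$X$ is $\Gamma_0(X)$, and $\iota_C$ is the indicator function of $C$. We identify
$\R^2$ with $\mathbb C$, with imaginary unit $\ii$, so that
$\pair xy=\operatorname{Re}(x\bar y)$. We write $a_n\asymp b_n$ if $a_n/b_n$
stays between two positive constants, and $a_n\sim b_n$ if $a_n/b_n\to1$. By
convention, $g^{-1}=0$, $v^{-1}=0$, and $w^{-1}=\varepsilon$.

\section{A Lower Bound on the Regret}\label{sec:lower}

In this section $C\subset\mathbb C$ is the closed disc with center $0$ and radius
$\rho$. The iterates are given by \eqref{eq:scalar} and \eqref{eq:memory}, with
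$\abs{x^0}=\rho$.

\subsection{Construction of the Rotating Gradients}

We choose each gradient so that the step is a chord of the boundary circle. Since
$w^k$ depends on $g^k$, this is an implicit condition.

\begin{proposition}\label{prop:rotation}
At each round $k$, let $G_k>0$ be an amplitude, possibly depending on the
previous rounds. There are angles $\alpha_k\in\left]0,\pi/2\right]$ such that the
gradients $g^k=-\ii G_ke^{\ii\alpha_k}x^k/\rho$ yield
\begin{equation}\label{eq:rotation}
\sin\alpha_k=\min\Big\{1,\frac{\eta G_k}{2\rho w^k}\Big\},\qquad
x^{k+1}=e^{2\ii\alpha_k}x^k,\qquad
\pair{g^k}{x^k}=\rho G_k\sin\alpha_k.
\end{equation}
Moreover, $\abs{g^k}=G_k$ and, for $k\ge1$,
\begin{equation}\label{eq:turn}
\abs{g^k-g^{k-1}}\le G_k(\alpha_k+\alpha_{k-1})+\abs{G_k-G_{k-1}}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\abs{x^k}=\rho$, and regard $w^k$ as a function of $\alpha_k$. The
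difference of the two sides of the first equation in \eqref{eq:rotation} is
continuous, negative at $0$, and nonnegative at $\pi/2$. Let $\alpha_k$ be one of
its zeros. If $\eta G_k\le2\rho w^k$, then
\[
x^k-\frac{\eta}{w^k}g^k=(1+2\ii e^{\ii\alpha_k}\sin\alpha_k)\,x^k
=e^{2\ii\alpha_k}x^k\in C.
\]
Otherwise $\alpha_k=\pi/2$, and the point $(1-\eta G_k/(\rho w^k))x^k$ is
projected onto $-x^k=e^{2\ii\alpha_k}x^k$. The third equation is immediate.
Finally, $g^k/G_k=e^{\ii(\alpha_k+\alpha_{k-1})}g^{k-1}/G_{k-1}$, which gives
\eqref{eq:turn}.
\end{proof}

\begin{remark}
The algorithm is deterministic, so these gradients can be computed before it is
run. They define a fixed sequence of linear losses.
\end{remark}

\subsection{The Growth of the Accumulator and the Lower Bound}

We need the following variant of Hardy's inequality, proved in the Appendix.

\begin{lemma}\label{lem:hardy}
Let $(\mu_k)_{k\in\N}$ be a memory sequence and let $0\le\tau\le n$. Suppose
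that, in a Hilbert space, $y^{k+1}=y^k+(e^k-y^k)/\mu_k$ for $\tau\le k<n$. Then
\[
\Big(\sum_{k=\tau+1}^{n}\norm{y^k}^2\Big)^{1/2}
\le2\Big(\sum_{k=\tau}^{n-1}\norm{e^k}^2\Big)^{1/2}
+\sqrt{\mu_\tau-1}\,\norm{y^\tau}.
\]
\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $G\ge\varepsilon$, and let $(g^k)_{k\in\N}$ be given by
Proposition~\ref{prop:rotation} with $G_k=G/\mu_k$. Then, for every $n\ge1$, we
have $\sum_{k<n}\abs{g^k}^2=G^2\Lambda_n$ and
\begin{equation}\label{eq:lower}
R_n(0)\ge G\Lambda_n\min\bigg\{\rho,\
\frac{\eta}{22+8\sqrt{\eta/\rho}\,\Lambda_n^{1/4}}\bigg\}
\ge\kappa\,G\Lambda_n^{3/4},
\end{equation}
where $\kappa=\min\{\rho,\eta/(22+8\sqrt{\eta/\rho})\}$. In particular,
AdaGrad-Diff satisfies $R_n(0)\ge\kappa Gn^{3/4}$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We claim that $\sqrt{\mu_k}\,\abs{m^{k+1}}\le2G$ for every $k$.
For $k=0$ this holds because $m^1=g^0$. If it holds for $k-1$, then
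$\sqrt{\mu_k-1}\,\abs{m^k}\le2G$, and hence
\[
\sqrt{\mu_k}\,\abs{m^{k+1}}
\le\frac{\mu_k-1}{\sqrt{\mu_k}}\abs{m^k}+\frac{G}{\mu_k^{3/2}}
\le2G\sqrt{1-\frac1{\mu_k}}+\frac G{\mu_k}\le2G.
\]
Since $m^0=0$ and $\mu_{k+1}\le2\mu_k$, it follows that
\begin{equation}\label{eq:hbound}
(\forall\,k\in\N)\qquad \sqrt{\mu_k}\,\abs{h^k}\le G+2\sqrt2\,G\le4G.
\end{equation}

\noindent\textbf{Step 2.} Set $e^k=\mu_k(g^{k+1}-g^k)$. By \eqref{eq:memory}, we
have $h^{k+1}=h^k+(e^k-h^k)/\mu_k$. By \eqref{eq:turn},
\[
\abs{e^k}\le G(\alpha_k+\alpha_{k+1})+G\,\frac{\mu_{k+1}-\mu_k}{\mu_{k+1}},
\]
and, because $0\le\mu_{k+1}-\mu_k\le1$,
\[
\sum_{k\in\N}\Big(\frac{\mu_{k+1}-\mu_k}{\mu_{k+1}}\Big)^2
\le\sum_{k\in\N}\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big)\le1.
\]

\noindent\textbf{Step 3.} Fix $n\ge1$ and set
$b=2G\sqrt{\eta/\rho}\,\Lambda_n^{1/4}$. We show that $v^{n-1}\le2b+10G$. We may
suppose that $v^{n-1}>b$. Let $\tau$ be the first index with $v^\tau>b$. For
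$k\ge\tau$, \eqref{eq:rotation} gives
$\alpha_k\le\frac\pi2\sin\alpha_k\le\pi\eta G/(4\rho b\mu_k)$. Thus, by Step 2,
\[
\Big(\sum_{k=\tau}^{n-2}\abs{e^k}^2\Big)^{1/2}
\le\frac{\pi\eta G^2}{2\rho b}\sqrt{\Lambda_n}+G=\frac{\pi b}8+G.
\]
Lemma~\ref{lem:hardy} and \eqref{eq:hbound} now yield
\[
v^{n-1}\le v^{\tau-1}+\abs{h^\tau}
+\Big(\sum_{k=\tau+1}^{n-1}\abs{h^k}^2\Big)^{1/2}
\le b+4G+\Big(\frac{\pi b}4+2G+4G\Big)\le2b+10G.
\]

\noindent\textbf{Step 4.} By \eqref{eq:rotation} and $\mu_k\ge1$,
\[
R_n(0)=\sum_{k<n}\min\Big\{\frac{\rho G}{\mu_k},
\frac{\eta G^2}{2\mu_k^2w^k}\Big\}
\ge G\Lambda_n\min\Big\{\rho,\frac{\eta G}{2w^{n-1}}\Big\}.
\]
Since $w^{n-1}\le11G+2b$, the first inequality in \eqref{eq:lower} follows. The
second holds because $\Lambda_n\ge1$.
\end{proof}

\section{AdaGrad-Diff with Memory and its Guarantees}\label{sec:main}

We now pass to the block-wise composite setting. Let
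$X=\bigoplus_{i=1}^dX_i$ be a direct sum of Hilbert spaces, and let
$\varphi\in\Gamma_0(X)$.

\begin{algorithm}[AdaGrad-Diff with Memory]\label{alg}
Fix $\eta,\varepsilon>0$ and a memory sequence $(\mu_k)_{k\in\N}$. Start from
$x^0\in\dom\varphi$ and $m^0=0$, and iterate
\[
\begin{array}{l}
\text{for }k=0,1,\dots\\
\left\lfloor
\begin{array}{l}
\text{receive }g^k\in X\text{ and set }h^k=g^k-m^k\\[1ex]
v_i^k=\big(\sum_{j=0}^k\norm{h_i^j}^2\big)^{1/2},\quad
w_i^k=\varepsilon+v_i^k\qquad(1\le i\le d)\\[1ex]
x^{k+1}=\argmin_{x\in X}\big\{\pair{g^k}{x}+\varphi(x)
+\frac1{2\eta}\sum_{i=1}^dw_i^k\norm{x_i-x_i^k}^2\big\}\\[1ex]
m^{k+1}=m^k+h^k/\mu_k.
\end{array}\right.
\end{array}
\]
\end{algorithm}

For $\mu_k\equiv1$ this is exactly AdaGrad-Diff as defined by \citet{bsp}. For
$d=1$ and $\varphi=\iota_C$ it is the scheme of Section~\ref{sec:lower}. Given
$u\in\dom\varphi$ and $s\in X$, we set
\[
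R_n(u)=\sum_{k<n}\big[\pair{g^k}{x^k-u}+\varphi(x^k)-\varphi(u)\big],
\qquad
S_i^n(s)=\Big(\sum_{k<n}\norm{g_i^k-s_i}^2\Big)^{1/2}.
\]
If $g^k$ is a subgradient at $x^k$ of a convex loss $f_k$, then $R_n(u)$ bounds
from above the regret for the losses $f_k+\varphi$.

\begin{assumption}\label{ass:D}
There is $D>0$ such that $\max_{1\le i\le d}\norm{x_i-y_i}\le D$ for all
$x,y\in\dom\varphi$.
\end{assumption}

\begin{theorem}[Regret Bounds]\label{thm:upper}
Let Assumption~\ref{ass:D} hold and set
$c_0=\varphi(x^0)-\inf\varphi+d\varepsilon D^2/(2\eta)<+\infty$. For every
sequence $(g^k)_{k\in\N}$, every $n\ge1$, and every $u\in\dom\varphi$,
Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item\label{upper:i}
$\displaystyle R_n(u)\le c_0+\Big(\frac{3D^2}{2\eta}+3\eta
+\sqrt{2\eta D}\,\Lambda_n^{1/4}\Big)\sum_{i=1}^dS_i^n(0)$.
\item\label{upper:ii}
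$\displaystyle R_n(u)\le c_0+\Big(\frac{D^2}{2\eta}+\eta+D\sqrt{\Lambda_n}\Big)
\sum_{i=1}^d\big(\norm{g_i^0}+3S_i^n(s)\big)$ for every $s\in X$.
\end{enumerate}
In particular, AdaGrad-Diff has regret $\OO(n^{3/4})$ for bounded gradients.
\end{theorem}

The next three results concern the basic case in which the bounds match.

\begin{assumption}\label{ass:ball}
We have $d=1$, $\dim X\ge2$, and $\varphi=\iota_C$, where $C$ is the closed ball
with center $0$ and radius $\rho$.
\end{assumption}

Under this assumption $P_C$ preserves every plane through the origin, so the
construction of Section~\ref{sec:lower} applies.

\begin{corollary}[The Price of a Short Memory]\label{cor:price}
Under Assumption~\ref{ass:ball},
\[
\sup_{x^0,u\in C}\ \sup_{g^0,\dots,g^{n-1}\in X}\
\frac{R_n(u)}{\varepsilon+\big(\sum_{k<n}\norm{g^k}^2\big)^{1/2}}
\asymp\Lambda_n^{1/4},
\]
with constants depending only on $\eta$ and $\rho$. Hence \eqref{eq:adagrad}
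holds if and only if $\sum_k\mu_k^{-2}<+\infty$.
\end{corollary}

\begin{proof}
The upper estimate is Theorem~\ref{thm:upper}\ref{upper:i} with $D=2\rho$. For
the lower estimate, apply Theorem~\ref{thm:lower}; the denominator is then at
most $2G\sqrt{\Lambda_n}$.
\end{proof}

For AdaGrad-Diff itself we can be more precise. Under Assumption~\ref{ass:ball},
with $\mu_k\equiv1$, define the worst-case regret
\[
\mathcal R_n=\sup\big\{R_n(u)\ \big|\ x^0,u\in C,\
\norm{g^k}\le G\text{ for all }k<n\big\}.
\]

\begin{theorem}[Exact Regret of AdaGrad-Diff]\label{thm:sharp}
For all $G,\rho,\eta,\varepsilon>0$,
\[
\lim_{n\to+\infty}\frac{\mathcal R_n}{G\sqrt{\eta\rho}\;n^{3/4}}
=\frac{\sqrt[4]{136}}6=0.569\ldots
\]
\end{theorem}

\begin{proposition}[Tuning the Stepsize]\label{prop:tuned}
Let $\varepsilon\le G$ and $n\ge4$. Then, for every $\eta>0$ and with absolute
constants,
\[
\mathcal R_n\asymp G\min\Big\{\rho n,\
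\sqrt{\eta\rho}\,n^{3/4}+\frac{\rho^2}{\eta}\sqrt n\Big\}.
\]
Consequently $\inf_{\eta>0}\mathcal R_n\asymp G\rho\,n^{2/3}$, and this order is
attained at $\eta=\rho n^{-1/6}$.
\end{proposition}

\begin{remark}
Some restriction on $\varepsilon$ is needed here. If $\varepsilon=G\sqrt n$, the
accumulator changes the stepsize by a factor of at most three, and the method is
essentially nonadaptive.
\end{remark}

A long memory would be of little use if it brought back the failure of AdaGrad
that motivated the correction. The next result shows that it does not. We use the
variance condition of \citet{bsp}, and write
$D_f(x,y)=f(x)-f(y)-\pair{\nabla f(y)}{x-y}$.

\begin{theorem}[H\"older-smooth Convex Case]\label{thm:convex}
Let Assumption~\ref{ass:D} hold and suppose that $\sum_k\mu_k^{-2}<+\infty$. Let
$f\colon X\to\R$ be convex with a $\nu$-H\"older continuous gradient,
$\nu\in\left]0,1\right]$, and let $x^\star$ minimize $F=f+\varphi$. Set
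$q=2\nu/(1+\nu)$. Suppose that, for some $\mathcal L,\sigma\ge0$,
\[
\EE_k[g^k]=\nabla f(x^k),\qquad
\EE_k\big[\norm{g^k-\nabla f(x^k)}^2\big]
\le\mathcal L\,D_f(x^k,x^\star)^q+\sigma^2,
\]
where $\EE_k$ is the expectation given $g^0,\dots,g^{k-1}$. Then
$\bar x^n=n^{-1}\sum_{k<n}x^k$ satisfies
\[
\EE[F(\bar x^n)-F(x^\star)]
=\OO\big(n^{-\frac{1+\nu}2}+\sigma n^{-\frac12}\big).
\]
\end{theorem}

We finally turn to fixed problems other than convex minimization. For
descent-ascent in a convex-concave game, the duality gap of $\bar x^n$ is at most
$\sup_uR_n(u)/n$. With a bounded domain and bounded gradients, this gives
$\OO(n^{-1/2})$ for AdaGrad and, by Theorem~\ref{thm:upper}, $\OO(n^{-1/4})$ for
AdaGrad-Diff. The latter rate is attained on the game
\begin{equation}\label{eq:game}
\min_{y\in[-1,2]}\ \max_{z\in[-2,2]}\ yz,
\end{equation}
whose solution is $(0,0)$ and whose duality gap is
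$\Gap(y,z)=2\abs y+\max\{z,-2z\}$.

\begin{theorem}[Bilinear Case]\label{thm:game}
Apply AdaGrad-Diff to \eqref{eq:game} with $d=1$, that is, with $x^k=(y^k,z^k)$,
$g^k=(z^k,-y^k)$, and $\varphi=\iota_C$, where $C=[-1,2]\times[-2,2]$. Then, for
all $\eta,\varepsilon>0$ and every $x^0\in C\setminus\{0\}$,
\[
\Gap(\bar x^n)\sim\tfrac23\sqrt\eta\,(2n)^{-1/4}.
\]
\end{theorem}

\begin{theorem}[Nonconvex Case]\label{thm:nonconvex}
Let $d=1$, $\varphi=0$, and $g^k=\nabla f(x^k)$, where $f$ has a
Lipschitz-continuous gradient but need not be convex. Let $\eta,\varepsilon>0$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item\label{nc:i} If the iterates of Algorithm~\ref{alg} are bounded, then
$\sum_{k<n}\norm{\nabla f(x^k)}^2=\OO(\sqrt{\Lambda_n})$. In particular,
AdaGrad-Diff satisfies $\min_{k<n}\norm{\nabla f(x^k)}=\OO(n^{-1/4})$.
\item\label{nc:ii} For every $\beta>1/4$, there exist such a function $f$ on
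$\R^9$, with compact support, a point $x^0$, and $\kappa>0$ for which the
iterates of AdaGrad-Diff are bounded and
$\norm{\nabla f(x^n)}\ge\kappa(n+1)^{-\beta}$ for every $n\in\N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Boundedness of the iterates cannot be dropped in \ref{nc:i}, even if $f$ is
bounded. Take $f(x)=\sin(\omega x)/\omega$ with
$\omega=2\pi(1+\varepsilon)/\eta$, and $x^0=0$. Then $w^n=1+\varepsilon$, every
step covers exactly one period, and $f'(x^n)=1$ for all $n$, whatever the memory
sequence.
\end{remark}

\section{Regret and Convergence Analysis}\label{sec:analysis}

Throughout this section the iterates are those of Algorithm~\ref{alg}, and
\[
T_i^k:=\pair{g_i^k}{x_i^k-x_i^{k+1}}
-\frac{w_i^k}{2\eta}\norm{x_i^{k+1}-x_i^k}^2.
\]
The first lemma is the standard starting point for AdaGrad \citep{duchi}.

\begin{lemma}\label{lem:standard}
Under Assumption~\ref{ass:D}, for every $u\in\dom\varphi$ and $n\ge1$,
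\[
R_n(u)\le c_0+\sum_{i=1}^d\Big(\frac{D^2}{2\eta}v_i^{n-1}+\sum_{k<n}T_i^k\Big).
\]
\end{lemma}

\begin{proof}
The optimality condition for $x^{k+1}$ gives
\[
\pair{g^k}{x^k-u}+\varphi(x^{k+1})-\varphi(u)
\le\sum_{i=1}^d\Big[\frac{w_i^k}{2\eta}
\big(\norm{x_i^k-u_i}^2-\norm{x_i^{k+1}-u_i}^2\big)+T_i^k\Big].
\]
Sum over $k<n$. Since $w_i^k$ is nondecreasing in $k$, the distance terms of
block $i$ add up to at most $D^2w_i^{n-1}/(2\eta)$. Replacing
$\varphi(x^{k+1})$ by $\varphi(x^k)$ adds
$\varphi(x^0)-\varphi(x^n)\le\varphi(x^0)-\inf\varphi$. This number is finite
because $\varphi$ has a bounded domain and a continuous affine minorant.
\end{proof}

We have two ways to control the terms $T_i^k$. The first is the usual one, and
it is effective once the accumulator is large. The second is effective while the
accumulator is small. It expresses that a slowly varying vector cannot keep
moving a point that stays in a bounded set.

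\begin{lemma}[The Two Basic Estimates]\label{lem:two}
Let $1\le i\le d$, and suppose that $\norm{x_i^j-x_i^k}\le D$ for all $j,k\in\N$.
Then, for all $k,\tau\in\N$,
\begin{equation}\label{eq:two}
T_i^k\le\frac{\eta\norm{g_i^k}^2}{2w_i^k}
\qquad\text{and}\qquad
\sum_{k<\tau}T_i^k\le\big(\eta+D\sqrt{\Lambda_\tau}\big)\,v_i^{\tau-1}.
\end{equation}
\end{lemma}

\begin{proof}
The first estimate is Young's inequality. Writing $g_i^k=h_i^k+m_i^k$ and
applying it to $h_i^k$ only, we get
\[
T_i^k\le\frac{\eta\norm{h_i^k}^2}{2w_i^k}+\pair{m_i^k}{x_i^k-x_i^{k+1}}
\le\eta(v_i^k-v_i^{k-1})+\pair{m_i^k}{x_i^k-x_i^{k+1}},
\]
where we used $\norm{h_i^k}^2=(v_i^k)^2-(v_i^{k-1})^2$. Since
$m_i^k=\sum_{j<k}h_i^j/\mu_j$, exchanging the sums and using the Cauchy--Schwarz
inequality gives
\[
\sum_{k<\tau}\pair{m_i^k}{x_i^k-x_i^{k+1}}
=\sum_{j<\tau}\frac{\pair{h_i^j}{x_i^{j+1}-x_i^\tau}}{\mu_j}
\le D\sqrt{\Lambda_\tau}\,v_i^{\tau-1}.\qedhere
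\]
\end{proof}

We also compare the accumulator with that of AdaGrad. Lemma~\ref{lem:hardy},
with $\tau=0$, $y^k=m_i^k-s_i$, and $e^k=g_i^k-s_i$, shows that
$(\sum_{k=1}^{n}\norm{m_i^k-s_i}^2)^{1/2}\le2S_i^n(s)$. Since $m^0=0$, the
triangle inequality gives
\begin{equation}\label{eq:compare}
v_i^{n-1}\le3S_i^n(0)
\qquad\text{and}\qquad
(\forall\,s\in X)\quad v_i^{n-1}\le\norm{g_i^0}+3S_i^n(s).
\end{equation}

\subsection{Regret bounds and rates in the convex setting}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Statement \ref{upper:ii} follows from Lemma~\ref{lem:standard}, the second
estimate in \eqref{eq:two} with $\tau=n$, and \eqref{eq:compare}. For
\ref{upper:i}, fix a block $i$ and a number $b>0$. Let $\tau$ be the number of
indices $k\in\{0,\dots,n-1\}$ with $v_i^k\le b$. Using the second estimate in
\eqref{eq:two} for $k<\tau$, and the first for $\tau\le k<n$, we obtain
\[
\sum_{k<n}T_i^k\le\eta v_i^{n-1}+D\sqrt{\Lambda_n}\,b
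+\frac{\eta\,S_i^n(0)^2}{2b}.
\]
The infimum over $b$ of the sum of the last two terms is
$\sqrt{2\eta D}\,\Lambda_n^{1/4}S_i^n(0)$. We conclude by
Lemma~\ref{lem:standard} and \eqref{eq:compare}.
\end{proof}

The convex rates now follow from the self-bounding argument of \citet{levy} and
\citet{orabona}, centered at $\nabla f(x^\star)$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $L$ be the H\"older constant of $\nabla f$. By
\citet[Corollary~3.5.7]{zalinescu},
\[
(\forall\,x\in X)\qquad\norm{\nabla f(x)-\nabla f(x^\star)}^2
\le\big(\tfrac{1+\nu}\nu L^{1/\nu}D_f(x,x^\star)\big)^q.
\]
Hence, with $s=\nabla f(x^\star)$ and
$M=\mathcal L+(\frac{1+\nu}\nu L^{1/\nu})^q$,
\[
\EE_k\big[\norm{g^k-s}^2\big]\le M\,D_f(x^k,x^\star)^q+\sigma^2.
\]
Set $A_n=\sum_{k<n}\EE[F(x^k)-F(x^\star)]$. Unbiasedness and convexity give
$A_n\le\EE[R_n(x^\star)]$. Since $\Lambda_n$ is bounded,
Theorem~\ref{thm:upper}\ref{upper:ii} and Jensen's inequality provide constants
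$K_0,K_1$, independent of $n$, such that
\[
A_n\le K_0+K_1\Big(n\sigma^2
+M\sum_{k<n}\EE\big[D_f(x^k,x^\star)^q\big]\Big)^{1/2}.
\]
In particular $A_n$ is finite, as $D_f(\cdot,x^\star)$ is bounded on
$\dom\varphi$. Moreover, $-s\in\partial\varphi(x^\star)$ implies
$D_f(x,x^\star)\le F(x)-F(x^\star)$. By concavity of $t\mapsto t^q$,
\[
A_n\le K_0+K_1\sigma\sqrt n+K_1\sqrt M\,n^{(1-q)/2}A_n^{q/2}.
\]
Thus either $A_n\le2K_0+2K_1\sigma\sqrt n$, or $A_n$ is at most twice the last
term. In the second case, since $2/(2-q)=1+\nu$, we get
$A_n\le(2K_1\sqrt M)^{1+\nu}n^{(1-\nu)/2}$. It remains to note that
$\EE[F(\bar x^n)-F(x^\star)]\le A_n/n$.
\end{proof}

\subsection{The exact constant}

From now on $d=1$. We omit the block index and write
\[
\gamma_k=\frac\eta{w^k},\qquad p^k=\frac{x^k-x^{k+1}}{\gamma_k},\qquad
\delta_k=\norm{g^k-g^{k-1}}.
\]
In this subsection $\mu_k\equiv1$ and $c=\eta G^2/\rho$, so that
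$\rho\sqrt c=G\sqrt{\eta\rho}$. For the upper bound, we replace the abrupt switch
between the two estimates by a gradual one. Step 2 below is a weighted discrete
form of the classical bound on the length of a curve in a ball by its total
curvature \citep{chakerian}.

\begin{proposition}\label{prop:sharpupper}
Let $\varphi=\iota_C$, where $C$ is any closed convex subset of the ball with
center $0$ and radius $\rho$, and let $\norm{g^k}\le G$ for all $k$. Then, for
every $u\in C$ and $n\ge1$,
\[
R_n(u)\le\frac{\sqrt[4]{136}}6\,G\sqrt{\eta\rho}\,n^{3/4}
+\frac{2\rho^2}\eta(\varepsilon+2G\sqrt n)
+\frac{\eta G}2\sqrt{n\log\Big(1+\frac{4nG^2}{\varepsilon^2}\Big)}
+\frac{G\rho}2.
\]
\end{proposition}

\begin{proof}
Set $a_k=\pair{g^k}{x^k-x^{k+1}}$. Since $P_C$ is nonexpansive, we have
$\norm{p^k}\le G$ and $a_k\le\gamma_kG^2=\rho c/w^k$. Moreover,
\[
T^k=\frac{a_k}2+\frac{\gamma_k}2\pair{g^k-p^k}{p^k}.
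\]
By Lemma~\ref{lem:standard}, with $D=2\rho$ and $v^{n-1}\le2G\sqrt n$, it is
enough to bound the sums of these two terms.

\noindent\textbf{Step 1.} Set $p^{-1}=0$. The vector $p^{k-1}-g^{k-1}$ belongs to
the normal cone to $C$ at $x^k$, so $\pair{p^{k-1}-g^{k-1}}{p^k}\ge0$. Therefore
\[
\pair{g^k-p^k}{p^k}\le\pair{g^k-g^{k-1}}{p^k}+\pair{p^{k-1}-p^k}{p^k}
\le G\delta_k+\tfrac12\big(\norm{p^{k-1}}^2-\norm{p^k}^2\big).
\]
As $\gamma_k$ is nonincreasing,
$\sum_{k<n}\gamma_k(\norm{p^{k-1}}^2-\norm{p^k}^2)\le0$. Hence
\[
\sum_{k<n}\gamma_k\pair{g^k-p^k}{p^k}
\le\eta G\Big(n\sum_{k<n}\frac{\delta_k^2}{\varepsilon^2+(v^k)^2}\Big)^{1/2}
\le\eta G\sqrt{n\log\Big(1+\frac{4nG^2}{\varepsilon^2}\Big)}.
\]

\noindent\textbf{Step 2.} Let $1\ge\theta_0\ge\dots\ge\theta_{n-1}\ge0$, and set
$\theta_{-1}=\theta_0$. Summation by parts and $\norm{x^k}\le\rho$ give
\[
\sum_{k<n}\theta_ka_k
=\sum_{k<n}\pair{\theta_kg^k-\theta_{k-1}g^{k-1}}{x^k}
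-\theta_{n-1}\pair{g^{n-1}}{x^n}
\le\rho\sum_{k<n}\theta_k\delta_k+\rho G.
\]

\noindent\textbf{Step 3.} Define two nonincreasing functions on
$\left[0,+\infty\right[$ by
\[
(\theta(t),\psi(t))=
\begin{cases}
(1,\ 1/4)&\text{if }t\le1/2,\\
(2(1-t),\ t(1-t))&\text{if }1/2\le t\le1,\\
(0,\ 0)&\text{if }t\ge1.
\end{cases}
\]
With the convention $0/0=0$, we have
\begin{equation}\label{eq:certificate}
(\forall\,t,y\ge0)\qquad\theta(t)\,y+\frac{1-\theta(t)}t\le1+\psi(t)\,y^2.
\end{equation}
Indeed, in the three cases the right-hand side exceeds the left-hand side by
$(1-y/2)^2$, by $(1-t)(1-ty)^2/t$, and by $1-1/t$, respectively.

Let $B>0$, $t_k=v^k/B$, $y_k=B\delta_k/c$, and $\theta_k=\theta(t_k)$. We bound
$\sum_k\theta_ka_k$ by Step 2, and $(1-\theta_k)a_k$ by
$(1-\theta_k)\rho c/v^k$. Using \eqref{eq:certificate} and
$\delta_k^2=B^2(t_k^2-t_{k-1}^2)$, we obtain
\[
\frac1\rho\sum_{k<n}a_k
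\le G+\frac cB\sum_{k<n}\Big(\theta_ky_k+\frac{1-\theta_k}{t_k}\Big)
\le G+\frac{cn}B+\frac{B^3}c\sum_{k<n}\psi(t_k)(t_k^2-t_{k-1}^2).
\]
Since $\psi$ is nonincreasing, the last sum is at most
$\int_0^12t\psi(t)\,dt=17/96$. The choice $B^4=32c^2n/17$ gives
$\sum_{k<n}a_k\le\rho G+\frac13\sqrt[4]{136}\,\rho\sqrt c\,n^{3/4}$.
\end{proof}

The equality cases in \eqref{eq:certificate} indicate the worst sequence. The
differences $\delta_k$ should stay constant until the accumulator reaches $B/2$,
which takes a fraction $2/17$ of the rounds. Only then should the gradients have
full norm.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Proposition~\ref{prop:sharpupper}, only the lower bound remains to be proved.
Given $n$, apply Proposition~\ref{prop:rotation} with
\[
G_k=G\min\big\{1,\sqrt{w^{k-1}/b}\,\big\},\qquad b=(2c^2n/17)^{1/4}.
\]
Set $\omega=G/\sqrt{\varepsilon b}$, which tends to $0$ as $n\to+\infty$. Below,
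$n$ is large and all estimates are uniform in $k<n$.

\noindent\textbf{Step 1.} The amplitudes are nondecreasing and
$G_k\le\omega w^{k-1}$. Hence
$0\le w^k-w^{k-1}\le\delta_k\le2\omega w^{k-1}$. It follows that
\[
1\le\frac{G_{k+1}}{G_k}\le\frac{w^k}{w^{k-1}}\le1+2\omega,\qquad
G_{k+1}-G_k\le G_k\frac{w^k-w^{k-1}}{w^{k-1}}\le\omega\delta_k.
\]
Also, $\sin\alpha_k=\eta G_k/(2\rho w^k)=\OO(\omega)$. Thus $\alpha_k$ and, for
$k\ge1$, $\alpha_{k-1}$ are both $(1+\OO(\omega))\sin\alpha_k$. Set
$\ell_k=c/\max\{w^k,b\}$. Since $G_k^2/w^{k-1}=G^2/\max\{w^{k-1},b\}$, we have
$2G_k\sin\alpha_k=(1+\OO(\omega))\ell_k$. Then \eqref{eq:rotation} and
\eqref{eq:turn} give
\begin{equation}\label{eq:loss}
\pair{g^k}{x^k}=(1+\OO(\omega))\frac{\rho\ell_k}2,\qquad
\delta_k\le(1+\OO(\omega))\ell_k+\omega\delta_{k-1}\quad(k\ge1).
\end{equation}
Now $\omega\delta_0=\omega G_0\le G^2/b$ and $\ell_1=c/b$, so
$\delta_1=\OO(\ell_1)$. As $\ell_{k-1}\le2\ell_k$, an induction yields
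\begin{equation}\label{eq:delta}
(\forall\,k\ge2)\qquad\delta_k\le(1+\OO(\omega))\ell_k.
\end{equation}

\noindent\textbf{Step 2.} Let $\Psi(v)=\int_0^{v^2}\max\{t,b^2\}\,dt$. For
$k\ge2$, \eqref{eq:delta} implies
\[
\Psi(v^k)-\Psi(v^{k-1})\le\max\{v^k,b\}^2\delta_k^2\le(1+\OO(\omega))c^2.
\]
Moreover $v^1=\OO(\omega)$, so $\Psi(v^1)=\OO(b)=o(n)$. Thus
$\Psi(v^k)\le c^2k+o(n)$. Since $\Psi(v)=(v^4+b^4)/2$ for $v\ge b$, and
$b^4\asymp n$, we deduce that
\[
\max\{w^k,b\}\le(1+o(1))\max\{b^4,\ 2c^2k-b^4\}^{1/4}.
\]

\noindent\textbf{Step 3.} Substituting this into the first relation of
\eqref{eq:loss} produces a Riemann sum, and
\[
R_n(0)\ge(1-o(1))\frac{\rho\sqrt c}2\,n^{3/4}
\int_0^1\max\Big\{\frac2{17},\ 2t-\frac2{17}\Big\}^{-1/4}dt.
\]
The integral equals $(2/17)^{3/4}\big(1+\frac23(8-1)\big)=\sqrt[4]{136}/3$, which
completes the proof.
\end{proof}

\subsection{The rate in the bilinear setting}

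We use the following property of projections \citep[Lemma~2.2]{calamai}: if
$x\in C$, then, for every vector $g$, the function
$\gamma\mapsto\norm{x-P_C(x-\gamma g)}/\gamma$ is nonincreasing on
$\left]0,+\infty\right[$.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
In complex notation, $g^k=-\ii x^k$ and $x^{k+1}=P_C((1+\ii\gamma_k)x^k)$. Since
$C$ contains the unit disc,
\begin{equation}\label{eq:radius}
\min\Big\{1,\sqrt{1+\gamma_k^2}\,\abs{x^k}\Big\}\le\abs{x^{k+1}}
\le\sqrt{1+\gamma_k^2}\,\abs{x^k}.
\end{equation}

\noindent\textbf{Step 1.} By \eqref{eq:radius}, the iterates stay in a compact
subset of $C\setminus\{0\}$. On this subset, the continuous function
$x\mapsto\abs{x-P_C(x+\ii\eta x/\varepsilon)}$ does not vanish. Indeed, at a zero
we would have $\pair{\ii x}{x'}=\pair{\ii x}{x'-x}\le0$ for all $x'\in C$, which
is impossible because $0$ is interior to $C$. As $\gamma_k\le\eta/\varepsilon$,
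the property above shows that $\inf_k\abs{p^k}>0$. Also $\abs{p^k}\le\abs{x^k}$,
so $\abs{p^k}\asymp1$. Now $v^k\ge\abs{x^0}>0$, and
\begin{equation}\label{eq:quartic}
\delta_{k+1}=\frac{\eta\abs{p^k}}{w^k},\qquad
(v^{k+1})^4-(v^k)^4=\delta_{k+1}^2\big(2(v^k)^2+\delta_{k+1}^2\big)\asymp1.
\end{equation}
Therefore $\gamma_k\asymp(k+1)^{-1/4}$.

\noindent\textbf{Step 2.} We show that $\abs{x^k}\to1$. Since
$\sum_k\gamma_k^2=+\infty$, \eqref{eq:radius} gives $\abs{x^k}\ge1$ for large
$k$. Next, $\abs{x^{k+1}-x^k}=\OO(\gamma_k)$, and the projection inequality gives
\[
\pair{\ii x^k}{x^{k+1}}=\gamma_k\pair{g^k}{p^k}\ge\gamma_k\abs{p^k}^2.
\]
Hence, for large $k$, each step increases the argument of $x^k$ by an amount
$\asymp\gamma_k$. The iterates thus cross the negative real axis infinitely
often. Let $k_1<k_2<\cdots$ be the indices immediately following these crossings.
The argument of $x^{k_j}$ tends to $\pi$ modulo $2\pi$, and $y^{k_j}\ge-1$, so
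$\limsup_j\abs{x^{k_j}}\le1$. Over one turn,
$\sum_{k_j\le k<k_{j+1}}\gamma_k=\OO(1)$, and hence
$\sum_{k_j\le k<k_{j+1}}\gamma_k^2=\OO(\gamma_{k_j})\to0$. The claim follows from
the upper bound in \eqref{eq:radius}.

\noindent\textbf{Step 3.} By Step 2, for large $k$ only the constraint $y\ge-1$
can be active. Thus
\begin{equation}\label{eq:reaction}
p^k=(z^k-\lambda_k,\,-y^k),\qquad0\le\lambda_k\le\abs{z^k},
\end{equation}
where $\lambda_k>0$ only if $y^{k+1}=-1$. Along the indices with $\lambda_k>0$,
we have $y^k\to-1$, and hence $z^k\to0$. Therefore $\lambda_k\to0$,
$\abs{p^k}\to1$, and
\[
\pair{p^k}{x^k}=-\lambda_ky^k=(1+o(1))\lambda_k.
\]
The increments in \eqref{eq:quartic} then tend to $2\eta^2$, so that
$\gamma_k\sim\sqrt\eta\,(2k)^{-1/4}$.

\noindent\textbf{Step 4.} For every bounded sequence $(b_k)_{k\in\N}$, summation
by parts gives $\sum_{k<n}(b_k-b_{k+1})/\gamma_k=\OO(n^{1/4})$. Taking $b_k=x^k$
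and using \eqref{eq:reaction}, we find
\[
\sum_{k<n}y^k=\OO(n^{1/4}),\qquad
\sum_{k<n}z^k=\sum_{k<n}\lambda_k+\OO(n^{1/4}),
\]
where the finitely many undefined $\lambda_k$ are set to $0$. Taking
$b_k=\abs{x^k}^2$, for which
$(b_k-b_{k+1})/\gamma_k=2\pair{p^k}{x^k}-\gamma_k\abs{p^k}^2$, we find
\[
\sum_{k<n}\lambda_k\sim\frac12\sum_{k<n}\gamma_k
\sim\frac23\sqrt\eta\;n\,(2n)^{-1/4}.
\]
The statement follows from the formula for $\Gap$.
\end{proof}

\subsection{The rate in the nonconvex setting}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}\ref{nc:i}]
Since $\varphi=0$, we have $T^k=\eta\norm{g^k}^2/(2w^k)$. By
Lemma~\ref{lem:two}, with $D$ the diameter of the sequence of iterates, it
suffices to show that $(w^k)_{k\in\N}$ is bounded. Let $L$ be the Lipschitz
constant of $\nabla f$. We may suppose that $w^k\ge\eta L$ for large $k$. For
these $k$, the descent lemma gives $f(x^{k+1})\le f(x^k)-T^k$. As $f$ is bounded
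on bounded sets, $\sum_kT^k<+\infty$. On the other hand, \eqref{eq:compare} gives
\[
\sum_{k<n}T^k\ge\frac{\eta\,S^n(0)^2}{2(\varepsilon+3S^n(0))}.
\]
Hence $S^n(0)$ is bounded, and so is $w^n$, again by \eqref{eq:compare}.
\end{proof}

For the lower bound, we need a long bounded curve that has bounded curvature and
does not return too close to itself. A line on a torus has these properties, by
the following case of Perron's theorem on badly approximable vectors.

\begin{fact}[{\citealp[Chapter~II, \S4]{schmidt}}]\label{fact:perron}
Let $\vartheta=2^{1/4}$. There is $c_1>0$ such that
$\max_{1\le j\le3}\dist(N\vartheta^j,\Z)\ge c_1N^{-1/3}$ for every integer
$N\ge1$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}\ref{nc:ii}]
We may suppose that $1/4<\beta<1$. We first choose the iterates, then the
gradients, and finally the function.

\noindent\textbf{Step 1.} Let
$\Phi(t)=(e^{2\pi\ii\vartheta^jt})_{0\le j\le3}\in\mathbb C^4=\R^8$ and
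$M(t)=\max_{0\le j\le3}\dist(t\vartheta^j,\Z)$. If $0\le t\le1/2$, then
$M(t)\ge t$. If $t>1/2$ and $N$ is an integer nearest to $t$, then $1\le N\le2t$
and $\dist(N\vartheta^j,\Z)\le3M(t)$ for $1\le j\le3$. Since
$\norm{\Phi(t'+t)-\Phi(t')}\ge4M(t)$, Fact~\ref{fact:perron} provides $c_2>0$
such that
\begin{equation}\label{eq:torus}
(\forall\,t>0)(\forall\,t'\in\R)\qquad
\norm{\Phi(t'+t)-\Phi(t')}\ge c_2\min\{t,t^{-1/3}\}.
\end{equation}
Set
\[
r_k=r_0(k+1)^{-\beta},\qquad t_k=\sum_{j<k}r_j,\qquad
x^k=(\Phi(t_k),r_k)\in\R^9,\qquad\xi^k=\frac{x^k-x^{k+1}}\eta.
\]
The sequence $(x^k)_{k\in\N}$ is bounded, and $\norm{x^k-x^{k+1}}$ is at most an
absolute constant times $r_k$. Fix $r_0>0$ so small that $\norm{\xi^k}\le1/2$ for
all $k$. As $\Phi'$ and $\Phi''$ are bounded,
\[
\norm{\xi^k-\xi^{k-1}}=\OO(r_{k-1}^2+r_{k-1}-r_{k+1})=\OO(k^{-2\beta}),
\]
which is square-summable because $\beta>1/4$.

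We claim that there is $\kappa_0>0$ such that
\begin{equation}\label{eq:separation}
(\forall\,j<k)\qquad\norm{x^k-x^j}\ge2\kappa_0r_j.
\end{equation}
If $r_k\le r_j/2$, this follows from the last coordinate. Otherwise
$k+1\le16(j+1)$, and hence $r_j\le t_k-t_j\le16r_0(j+1)^{1-\beta}$. The claim
then follows from \eqref{eq:torus}, because $(1-\beta)/3\le\beta$.

\noindent\textbf{Step 2.} Define $w^k$ recursively as the fixed point of the
contraction
\[
w\mapsto\varepsilon+\big((v^{k-1})^2+\norm{w\xi^k-g^{k-1}}^2\big)^{1/2}
\]
of $\left[\varepsilon,+\infty\right[$, and set $v^k=w^k-\varepsilon$ and
$g^k=w^k\xi^k$. When it receives these gradients, AdaGrad-Diff produces the
weights $w^k$ and the iterates $x^k$. Set $\xi^{-1}=0$. Since
$0\le w^k-w^{k-1}\le\delta_k$ and $\norm{\xi^k}\le1/2$, we have
$\delta_k\le w^{k-1}\norm{\xi^k-\xi^{k-1}}+\delta_k/2$. Hence
\[
\varepsilon^2+(v^k)^2\le\big(1+8\norm{\xi^k-\xi^{k-1}}^2\big)
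\big(\varepsilon^2+(v^{k-1})^2\big),
\]
so $(w^k)_{k\in\N}$ is bounded. Together with \eqref{eq:separation}, this gives
$\norm{g^k}\asymp r_k$.

\noindent\textbf{Step 3.} Let $\chi\colon\R^9\to\R$ be smooth, supported in the
open unit ball, and equal to $1$ near $0$. Define
\[
f=\sum_{k\in\N}f_k,\qquad
f_k(x)=\pair{g^k}{x-x^k}\,\chi\Big(\frac{x-x^k}{\kappa_0r_k}\Big).
\]
By \eqref{eq:separation}, the $f_k$ have disjoint supports, all contained in one
bounded set. Uniformly on $\R^9$, we have $f_k=\OO(r_k^2)$,
$\nabla f_k=\OO(r_k)$, and $\nabla^2f_k=\OO(1)$. Thus the partial sums and their
gradients converge uniformly, and their Hessians are uniformly bounded. It
follows that $f$ has compact support and a Lipschitz-continuous gradient.
Finally, $\nabla f(x^k)=g^k$ for every $k$, and the statement follows from
Step 2.
\end{proof}

\section{Conclusions}

AdaGrad-Diff remains a no-regret algorithm, but it loses a factor $n^{1/4}$ with
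respect to AdaGrad. The cause is that successive differences respond weakly to
gradients that turn slowly. The same effect determines the exponent of its rate
in a bilinear game and in smooth nonconvex minimization. Comparing each gradient
with a moving average reduces the factor to $\Lambda_n^{1/4}$. In particular, the
choice $\mu_k=(k+1)^a$, with $1/2<a\le1$, preserves the regret bound of AdaGrad
and the convex rates of AdaGrad-Diff on bounded domains, at the same cost per
iteration.

\textbf{Future work.}
Proposition~\ref{prop:sharpupper} holds on every bounded closed convex set, but
we have shown its constant to be exact only for balls of dimension at least two.
We have not determined the smallest dimension in which
Theorem~\ref{thm:nonconvex}\ref{nc:ii} holds, nor the nonconvex rate with several
blocks. It also remains open whether the convergence of the iterates on unbounded
domains, proved by \citet{bsp} for $\mu_k\equiv1$, extends to long memories.

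\appendix

\section{Missing proof of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
We adapt Elliott's proof of Hardy's inequality \citep[Theorem~326]{hlp}. Since
$e^k=\mu_ky^{k+1}-(\mu_k-1)y^k$ and $\mu_{k+1}\le\mu_k+1$,
\begin{align*}
2\pair{e^k}{y^{k+1}}
&\ge(\mu_k+1)\norm{y^{k+1}}^2-(\mu_k-1)\norm{y^k}^2\\
&\ge\norm{y^{k+1}}^2+(\mu_{k+1}-1)\norm{y^{k+1}}^2-(\mu_k-1)\norm{y^k}^2.
\end{align*}
Let $Y=(\sum_{k=\tau+1}^n\norm{y^k}^2)^{1/2}$ and
$E=(\sum_{k=\tau}^{n-1}\norm{e^k}^2)^{1/2}$. Summing over $\tau\le k<n$ and using
the Cauchy--Schwarz inequality, we get
$Y^2\le2EY+(\mu_\tau-1)\norm{y^\tau}^2$. Hence
$Y\le2E+\sqrt{\mu_\tau-1}\,\norm{y^\tau}$.
\end{proof}

\section{Missing proof of Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:tuned}]
Set $t=\eta/\rho$. We must show that
$\mathcal R_n\asymp G\rho\min\{n,\sqrt t\,n^{3/4}+\sqrt n/t\}$.

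\noindent\textbf{Upper bound.} We always have $\mathcal R_n\le2G\rho n$, which
settles the case $t\ge\sqrt n$. If $t\le\sqrt n$, then
$t\sqrt n\le\sqrt t\,n^{3/4}$, and Theorem~\ref{thm:upper}\ref{upper:i} gives in
addition
\[
\frac{\mathcal R_n}{G\rho}
\le\frac2t+\Big(\frac6t+3t+2\sqrt t\,n^{1/4}\Big)\sqrt n
\le8\Big(\sqrt t\,n^{3/4}+\frac{\sqrt n}t\Big).
\]

\noindent\textbf{Lower bound.} If $t\ge n^{-1/6}$, then
$\sqrt t\,n^{3/4}\ge\sqrt n/t$ and $\sqrt t\,n^{1/4}\ge1$. In this case
Theorem~\ref{thm:lower} gives
$\mathcal R_n\ge G\rho\min\{n,\sqrt t\,n^{3/4}/30\}$, as required.

Suppose now that $t<n^{-1/6}$, so that $\eta\le\rho$ and $\sqrt n/t$ is the
larger term. We work on a diameter of $C$, identified with $[-\rho,\rho]$. Let
$x^0=\rho$, $u=-\rho$, and $N=\lfloor n/4\rfloor$. Take $g^k=(-1)^kG$ for $k<2N$,
and $g^k=G$ afterwards. The lengths $\gamma_kG$ are nonincreasing and at most
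$\eta$, so $x^k\in[0,\rho]$ for $k\le2N$. Each of the first $N$ pairs of rounds
contributes $G(x^{2j}-x^{2j+1})\ge0$ to $R_n(u)$. For $k\ge2N$, we have
$(v^k)^2=(1+8N)G^2\ge nG^2$, and hence $x^{2N+j}\ge-j\eta/\sqrt n$. The term
$G(x^{2N+j}+\rho)$ is always nonnegative, and it is at least $G\rho/2$ for
$0\le j\le\sqrt n/(2t)$. Since $n-2N\ge n/2$, we obtain
$\mathcal R_n\ge\frac14G\rho\min\{n,\sqrt n/t\}$.

Finally, $\max\{\sqrt t\,n^{3/4},\sqrt n/t\}\ge n^{2/3}$ for every $t>0$, with
equality at $t=n^{-1/6}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bailey and Piliouras(2019)]{bailey}
J.~P. Bailey and G.~Piliouras. Fast and furious learning in zero-sum games:
vanishing regret with non-vanishing step sizes. In \emph{NeurIPS}, 2019.

\bibitem[Bojovi\'c et~al.(2026a)]{bsp}
M.~Bojovi\'c, S.~Salzo, and M.~Pontil. AdaGrad-Diff: a corrected version of the
adaptive gradient algorithm for composite optimization. arXiv:2602.13112, 2026a.

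\bibitem[Bojovi\'c et~al.(2026b)]{bspnote}
M.~Bojovi\'c, S.~Salzo, and M.~Pontil. AdaGrad does not adapt to
H\"older-smoothness for composite objectives. arXiv:2606.29893, 2026b.

\bibitem[Calamai and Mor\'e(1987)]{calamai}
P.~H. Calamai and J.~J. Mor\'e. Projected gradient methods for linearly
constrained problems. \emph{Mathematical Programming}, 39:93--116, 1987.

\bibitem[Chakerian(1962)]{chakerian}
G.~D. Chakerian. An inequality for closed space curves. \emph{Pacific Journal of
Mathematics}, 12:53--57, 1962.

\bibitem[Chiang et~al.(2012)]{chiang}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu.
Online optimization with gradual variations. In \emph{COLT}, 2012.

\bibitem[Duchi et~al.(2011)]{duchi}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online
learning and stochastic optimization. \emph{Journal of Machine Learning
Research}, 12:2121--2159, 2011.

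\bibitem[Ene et~al.(2021)]{ene}
A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods for constrained
convex optimization and variational inequalities. In \emph{AAAI}, 2021.

\bibitem[Hardy et~al.(1952)]{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge
University Press, second edition, 1952.

\bibitem[Hazan and Kale(2010)]{hazan}
E.~Hazan and S.~Kale. Extracting certainty from uncertainty: regret bounded by
variation in costs. \emph{Machine Learning}, 80:165--188, 2010.

\bibitem[Joulani et~al.(2020)]{joulani}
P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to
accelerated optimization: iterative averaging meets optimism. In \emph{ICML},
2020.

\bibitem[Levy et~al.(2018)]{levy}
K.~Y. Levy, A.~Yurtsever, and V.~Cevher. Online adaptive methods, universality
and acceleration. In \emph{NeurIPS}, 2018.

\bibitem[Orabona(2023)]{orabona}
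F.~Orabona. Normalized gradients for all. arXiv:2308.05621, 2023.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin}
A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable
sequences. In \emph{NeurIPS}, 2013.

\bibitem[Rodomanov et~al.(2024)]{rodomanov}
A.~Rodomanov, X.~Jiang, and S.~U. Stich. Universality of AdaGrad stepsizes for
stochastic optimization: inexact oracle, acceleration and variance reduction. In
\emph{NeurIPS}, 2024.

\bibitem[Schmidt(1980)]{schmidt}
W.~M. Schmidt. \emph{Diophantine Approximation}. Lecture Notes in Mathematics
785. Springer, 1980.

\bibitem[Streeter and McMahan(2010)]{streeter}
M.~Streeter and H.~B. McMahan. Less regret via online conditioning.
arXiv:1002.4862, 2010.

\bibitem[Wang and Yurtsever(2026)]{wang}
Z.~Wang and A.~Yurtsever. Universal adaptive proximal gradient methods via
gradient mapping accumulation. arXiv:2605.05944, 2026.

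\bibitem[Ward et~al.(2020)]{ward}
R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: sharp convergence over
nonconvex landscapes. \emph{Journal of Machine Learning Research},
21(219):1--30, 2020.

\bibitem[Yang et~al.(2014)]{yang}
T.~Yang, M.~Mahdavi, R.~Jin, and S.~Zhu. Regret bounded by gradual variation for
online convex optimization. \emph{Machine Learning}, 95:183--223, 2014.

\bibitem[Z\u{a}linescu(2002)]{zalinescu}
C.~Z\u{a}linescu. \emph{Convex Analysis in General Vector Spaces}. World
Scientific, 2002.

\bibitem[Zhuang et~al.(2020)]{zhuang}
J.~Zhuang, T.~Tang, Y.~Ding, S.~Tatikonda, N.~Dvornek, X.~Papademetris, and
J.~S. Duncan. AdaBelief optimizer: adapting stepsizes by the belief in observed
gradients. In \emph{NeurIPS}, 2020.

\end{thebibliography}
\end{document}
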